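# Margins at the Decision Boundary of Perceptron Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** The margin bound for perceptron decision trees asks every hyperplane to stay away from the training points that reach it, even where crossing it would not change the prediction. We prove that staying away from the decision boundary is enough. Suppose that a tree with $K$ nodes and depth $h$ correctly classifies $m$ examples from a ball of radius $R$, and that its boundary is at distance at least $\rho$ from them. With $d=R^2/\rho^2$, its error is $O\big(K(dh+d\log m+h\log h)/m\big)$ in every dimension. This is one case of a theorem that also contains the bound of Bennett, Cristianini, Shawe-Taylor and Wu and allows margin violations. A lower bound shows that the rate is optimal up to a factor $h^{o(1)}$. Finally, a random projection of the weights produces a tree of the same shape whose error bound has no depth factor.

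**Key Words:** Capacity Control, Decision Trees, Margin, PAC-Bayes Bounds, Polyhedra.

## 1 Introduction

A perceptron decision tree (PDT) tests a hyperplane at each internal node. Bennett, Cristianini, Shawe-Taylor and Wu [7, Theorem 3.10] showed that margins control its capacity. If a tree with $K$ nodes classifies $m$ examples correctly, with margin $\gamma_v$ at node $v$, then with confidence $1-\delta$ its error is

$$O\left(\frac1m\Big(\sum_v\frac{R^2}{\gamma_v^2}\log^2m+K\log m+\log\frac1\delta\Big)\right).\tag{1}$$

Later work has sharpened the logarithms. Better covering numbers [22] save one of them; see Anthony [2] for decision lists, and Attias and Kontorovich [5] for Lipschitz combinations of affine functions. For a single hyperplane the optimal uniform bound is due to Larsen and Schalburg [15], and Hanneke and Kontorovich [12] give a sharp bound for the maximal margin solution. All these results measure the margin at individual hyperplanes. For a tree this is a strong demand, since a single hyperplane passing through a dense region of one class makes (1) vacuous.

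In this paper we weaken the hypothesis. We use the *boundary margin*, the distance from the training points to the inputs that the tree labels differently. It is never below the smallest node margin, and it can stay constant on data for which (1) is vacuous for every consistent tree.

This margin is the robustness of Arriaga and Vempala [4]. For a single convex polyhedron containing a ball, it can be converted into a margin at the facets [10, 17], but the cells of a tree can be arbitrarily thin. Chandrasekaran et al. [8] give an improper learner for low-dimensional concepts under this margin, with a sample size exponential in a power of $R/\rho$. We know of no earlier bound for the tree itself that is free of the dimension and polynomial in $K$ and $R/\rho$.

Our main result, Theorem 3.6, gives such a bound and contains (1), up to a constant, as a special case. For trees of depth $O(\log m)$, a boundary margin $\rho$ yields a better rate than (1) does when every node has margin $\rho$. Deeper trees pay a factor of their depth. We prove that this cost is essentially necessary (Theorem 4.2), and that a post-processing step removes it (Theorem 4.3).

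## 2 Perceptron Decision Trees and Their Margins

Logarithms are natural, and $C,c$ are positive absolute constants that may change from line to line. We write $B$ for the closed unit ball of the Euclidean space at hand, and put $\operatorname{dist}(x,\emptyset)=\infty$. The sample consists of $m\ge2$ independent examples $(x_i,y_i)$ from a distribution $P$ on $\{x\in\mathbb R^n:\|x\|\le R\}\times\{0,1\}$. The error of a classifier is $\operatorname{er}(T)=P\{T(x)\neq y\}$.

**Definition 2.1** *A PDT is a binary tree with a label in $\{0,1\}$ at each leaf and an affine function $f_v(x)=\langle w_v,x\rangle+\theta_v$ at each of its $K\geq1$ internal nodes. An input moves right at $v$ if $f_v(x)>0$, and left otherwise. The output $T(x)$ is the label of the leaf reached.*

A *node* always means an internal node. The *skeleton* is the underlying binary tree, and the *depth* is the largest number of nodes on a path from the root. The *node margin* $\gamma_v$ is the distance from the hyperplane at $v$ to the sample points that reach $v$. The *boundary margin* is

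$$\min_i\ \operatorname{dist}\big(x_i,\{x\in\mathbb R^n:T(x)\ne y_i\}\big).$$

The next definition covers both notions.

**Definition 2.2** *A* grouping *is a partition of the nodes into groups $G$, each with a radius $\rho_G\in(0,R]$. Put $d_G=R^2/\rho_G^2$, and let $h_G$ be the largest number of nodes of $G$ on a path from the root. For $v\in G$ we write $\rho_v,d_v,h_v$ for these numbers, and $G(v)$ for the nodes of $G$ on the path from the root to $v$, including $v$.*

*For an edge $e$ leaving $v$, let $H_e\subseteq\mathbb R^n$ be the convex set of inputs for which the test at each node of $G(v)$ points along the path through $e$, and put $\rho_e=\rho_v$. An example $(x,y)$ is* safe *if every path from the root to a leaf labeled $1-y$ contains an edge $e$ with $\operatorname{dist}(x,H_e)\ge\rho_e$. We denote by $\nu$ the fraction of the sample that is not safe.*

Equivalently, an example is safe if the tree still outputs $y$ whenever each group is given its own copy of $x$, displaced by less than $\rho_G$. Safety can be checked by convex quadratic programming.

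**Examples.**

- Let each node be a group, with $\rho_v=\min(\gamma_v,R)$, so that $h_v=1$. A consistent tree has $\nu=0$: on a path to a wrong leaf, take the edge by which it leaves the path of $x_i$.

- Let all nodes form one group of radius $\rho$. Then $\nu=0$ exactly when the boundary margin is at least $\rho$.

- Put half of the probability, with label 1, at $(1,1)$. Spread the rest, with label 0, uniformly along the broken line through $(-1,5),(-1,-1),(5,-1)$. The two-node tree for the positive quadrant has boundary margin 1. With probability tending to 1, the point $(1,1)$ is sampled and lies in the convex hull of the negative examples, so no consistent PDT sends them all to one leaf. The first node that splits them separates two neighbors on the broken line. Thus *every* consistent PDT has a node margin $O(\log m/m)$, and (1) is vacuous.

## 3 Theoretical Analysis of Generalization

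The proof of (1) approximates each hyperplane separately. That method fails here, because a tiny change in two nearly parallel hyperplanes can move their intersection a long way. Instead we describe each group by orthonormal frames, which can be perturbed safely, and by polyhedra of low dimension in the coordinates of those frames. The main task is to count these polyhedra.

We quote two results. The first is the PAC-Bayes theorem, in the usual explicit consequence of its relative entropy form.

**Theorem 3.1** [20, 16] *Fix a probability measure $\pi$ on a space of hypotheses and a measurable $\{0,1\}$-valued loss. For a probability measure $\pi'$, let $L(\pi')$ and $\hat L(\pi')$ be the true and empirical losses averaged over $\pi'$. With probability at least $1-\delta$, every $\pi'$ satisfies*

$$L(\pi')\le\hat L(\pi')+\sqrt{2\hat L(\pi')\alpha}+2\alpha,\qquad \alpha=\frac{\mathrm{KL}(\pi'\|\pi)+\log((m+1)/\delta)}m.$$

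**Theorem 3.2** [21, 1] *A list of $q$ real polynomials of degree at most $\Delta\ge1$ in $p\le q$ variables has at most $(22\Delta q/p)^p$ sign patterns in $\{-,0,+\}^q$.*

The next lemma says that a polyhedron, however thin, is approximately determined by a coarse approximation of one projection matrix. Rescaling inequalities before rounding them is in the spirit of Rothvoß [19], and the step towards an interior point is that of Robinson [18].

**Lemma 3.3** *Let $S$ be an $s\times(s+1)$ matrix. Put $\psi(z)=S(1,z)$ and $Q=\{z\in\mathbb R^s:\psi_j(z)\ge0\text{ for all }j\}$. Suppose that $Q\cap B\ne\emptyset$ and that $\max_{Q\cap B}\psi_j=1$ for all $j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{2s+1}$ onto $\{(u,Su):u\in\mathbb R^{s+1}\}$. Let $\|\tilde\Pi-\Pi\|\le\tau\le1/(16s^2)$ in operator norm, and define*

$$F=\{z\in B:\ \|(I-\tilde\Pi)(1,z,t)\|\le2s\tau\text{ for some }t\in[0,1]^s\}.$$

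*Then $Q\cap B\subseteq F$, and every point of $F$ is within $16s^2\tau$ of $Q\cap2B$.*

**Proof:** The vectors $(1,z,t)$ under consideration have norm at most $\sqrt{s+2}\le2s$. If $z\in Q\cap B$, then $\psi(z)\in[0,1]^s$ and $\Pi$ fixes $(1,z,\psi(z))$. Hence $z\in F$.

Now let $z\in F$, with witness $t$, and put $\kappa=4s\tau$. The vector $\Pi(1,z,t)=(\lambda,z',S(\lambda,z'))$ is within $\kappa$ of $(1,z,t)$. So $|\lambda-1|\le\kappa$, $\|z'-z\|\le\kappa$, and every coordinate of $S(\lambda,z')$ is at least $-\kappa$.

Choose a maximizer of each $\psi_j$ on $Q\cap B$, and let $\bar z$ be the average of these $s$ points. Then $\|\bar z\|\le1$ and $\psi_j(\bar z)\ge1/s$ for all $j$. Put

$$\lambda^*=\lambda+s\kappa\in[1,1+2s\kappa],\qquad z^*=(z'+s\kappa\bar z)/\lambda^*.$$

The vector $\lambda^*\psi(z^*)=S(\lambda,z')+s\kappa\psi(\bar z)$ is nonnegative, so $z^*\in Q$. Moreover,

$$\|z^*-z\|\le\|z'-z\|+s\kappa+(\lambda^*-1)\le4s\kappa=16s^2\tau\le1,$$

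which also gives $z^*\in2B$. $\square$

Listing the rounded matrices would take about $h_G^2$ numbers per edge. We can do better because the polyhedra share their inequalities.

Fix a skeleton and a group $G$, and suppose that each $v\in G$ carries an affine function $\phi_v$ on $\mathbb R^{G(v)}$. For $a\in G(v)$ we have $G(a)\subseteq G(v)$, so $\phi_a$ can also be regarded as a function on $\mathbb R^{G(v)}$. For an edge $e$ leaving $v$, define $Q_e\subseteq\mathbb R^{G(v)}$ in the same way as $H_e$, with $\phi_a$ in place of $f_a$.

**Lemma 3.4** *Let $N=|G|$, $h=h_G$ and $0<\eta\le1$. There is a family of at most $\exp(CNh\log(2h/\eta))$ tuples $(F_e)$ of compact sets, indexed by the $2N$ edges leaving the nodes of $G$, with the following property. For every choice of the $\phi_v$, some tuple in the family satisfies*

$$Q_e\cap B\subseteq F_e\subseteq\{z:\operatorname{dist}(z,Q_e)\le\eta\}\quad\text{for all }e.\tag{2}$$

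**Proof:** Call $e$ *live* if $Q_e\cap B\ne\emptyset$. For the other edges take $F_e=\emptyset$.

Each $Q_e$ is given by $s=|G(v)|\le h$ inequalities $\psi_{e,j}\ge0$ or $\psi_{e,j}>0$, where $\psi_{e,j}$ is one of the functions $\pm\phi_a$. For $\zeta\geq0$ put

$$Q_e^\zeta=\{z:\psi_{e,j}(z)+\zeta\ge0\text{ for all }j\}.$$

If $e$ is live, then $Q_e$ is nonempty, and therefore $Q_e^0$ is its closure. As $\zeta\downarrow0$, the compact sets $Q_e^\zeta\cap2B$ decrease to $Q_e^0\cap2B$. We can thus fix $\zeta>0$ such that, for every live $e$, all points of $Q_e^\zeta\cap2B$ are within $\eta/2$ of $Q_e$.

For live $e$, the maximum of $\psi_{e,j}+\zeta$ on $Q_e^\zeta\cap B$ is at least $\zeta$; let $\beta_{e,j}$ be its reciprocal. For the other edges put $\beta_{e,j}=1$. Let $S_e$ be the matrix of the functions $\beta_{e,j}(\psi_{e,j}+\zeta)$, and let $\Pi_e$ be the corresponding projection.

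Set $\tau=\eta/(32h^2)$ and $M=\lceil3h/\tau\rceil$. Obtain $\tilde\Pi_e$ by rounding the entries of $\Pi_e$ down to multiples of $1/M$, so that $\|\tilde\Pi_e-\Pi_e\|\le(2s+1)/M\le\tau$. For live $e$, Lemma 3.3 now gives a compact set $F_e$ that satisfies (2) and is determined by $\tilde\Pi_e$.

It remains to count the tuples $(\tilde\Pi_e)$. Treat as variables the coefficients of the $\phi_v$, the numbers $\beta_{e,j}$, and $\zeta$. There are at most $N(h+1)+2Nh+1\le5Nh$ of them, and the entries of $S_e$ have degree at most 2. With $X=\binom{I}{S_e}$,

$$\Pi_e=\frac{X\operatorname{adj}(X^TX)X^T}{\det(X^TX)}.$$

Each entry of $\Pi_e$ therefore lies in $[-1,1]$ and is a ratio $g/g'$, where $g'>0$ and both polynomials have degree at most $4s+4\le8h$. Its rounded value is determined by the signs of $Mg-ig'$ for $i=-M,\dots,M$.

In all there are at most $2N\cdot9h^2\cdot3M=54Nh^2M$ such polynomials. Apply Theorem 3.2 with $p=5Nh$ and $q=54Nh^2M$, adding dummy variables and polynomials if necessary. Including the choice of the live edges, the number of tuples is at most $4^N(Ch^2M)^{5Nh}$. Since $M\le97h^3/\eta$, the claim follows. $\square$

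For a tree with a grouping, define

$$\Lambda=\sum_v\left[d_v\Big(h_v+\log\big(2+\tfrac m{d_v}\big)\Big)+h_v\log h_v\right].$$

For $d\ge1$, Bernoulli's inequality gives $(2+m/d)^d\ge2+m$. Hence

$$K\log(2+m)\le\Lambda.\tag{3}$$

We can now treat a fixed architecture. The use of a Gaussian posterior follows [14, 16].

**Lemma 3.5** *Fix a skeleton, its leaf labels and a grouping. With probability at least $1-\delta$, every choice of the functions $f_v$ satisfies*

$$\operatorname{er}(T)\le\nu+C\big(\sqrt{\nu\epsilon}+\epsilon\big),\qquad\epsilon=\frac{\Lambda+\log(1/\delta)}m.\tag{4}$$

**Proof:** Scale so that $R=1$. Append zero coordinates to the inputs and weights so that $n\ge K$. This changes neither the outputs nor the distances to the sets $H_e$.

*Frames.* Given $T$, apply the Gram–Schmidt process within each group, from the root downwards. This gives vectors $u_v$ such that $\{u_a:a\in G(v)\}$ is orthonormal and its span contains $w_v$. If $w_v$ is already in the span of the earlier vectors, any unit vector orthogonal to them serves as $u_v$.

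Put $U_vx=(\langle u_a,x\rangle)_{a\in G(v)}$. Then $f_v=\phi_v\circ U_v$ for an affine function $\phi_v$, and $H_e=U_v^{-1}(Q_e)$ for each edge $e$ leaving $v$. Because $U_v$ has orthonormal rows,

$$\operatorname{dist}(x,H_e)=\operatorname{dist}(U_vx,Q_e).\tag{5}$$

*Hypotheses.* A hypothesis consists of a vector $\tilde u_v\in\mathbb R^n$ for each node and, for each group, a tuple $(F_e)$ from the family of Lemma 3.4 with $\eta=\rho_G/4$. Put $\tilde U_vx=(\langle\tilde u_a,x\rangle)_{a\in G(v)}$. The loss on $(x,y)$ is 1 if there is a path to a leaf labeled $1-y$ on which every edge $e$, leaving a node $v$, satisfies $\operatorname{dist}(\tilde U_vx,F_e)\le\rho_v/3$. Otherwise the loss is 0.

*Prior and posterior.* Put $l_v=\log(2+m/d_v)$ and $\sigma_v^{-2}=9d_v(2h_v+4l_v)$. Under the prior $\pi$, the tuples are uniform and $\tilde u_v\sim N(0,\sigma_v^2I)$, all independently. Under the posterior $\pi_T$, the tuples are fixed so as to satisfy (2) for $T$, and $\tilde u_v\sim N(u_v,\sigma_v^2I)$ independently. Since $\log(8\sqrt d)\le3d$ for $d\geq1$,

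$$\mathrm{KL}(\pi_T\|\pi)\le C\sum_vh_v\log\big(8h_v\sqrt{d_v}\big)+\sum_v\frac1{2\sigma_v^2}\le C\Lambda.$$

*Comparison of the losses.* Fix $(x,y)$ with $\|x\|\le1$. Under $\pi_T$, the vector $\tilde U_vx-U_vx$ has at most $h_v$ independent centered Gaussian coordinates, each of variance at most $\sigma_v^2$. Markov's inequality and $\mathbb E\exp(\chi^2_h/4)=2^{h/2}$ give

$$\pi_T\{\|\tilde U_vx-U_vx\|>\rho_v/3\}\le\Pr\{\chi^2_{h_v}>2h_v+4l_v\}\le\exp(-l_v)\le d_v/m.$$

So, except with probability $\Lambda/m$, we have $\|\tilde U_vx-U_vx\|\le\rho_v/3$ at every node. On this event two implications hold.

- If $T(x)\ne y$, then every edge on the path of $x$ has $U_vx\in Q_e\cap B\subseteq F_e$. Hence the loss is 1.
- If the loss is 1, then by (2) and (5) every edge on some path to a wrong leaf has $\operatorname{dist}(x,H_e)\le(\frac13+\frac13+\frac14)\rho_e<\rho_e$. Hence $(x,y)$ is not safe.

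Averaging over $P$ and over the sample gives $\operatorname{er}(T)\le L(\pi_T)+\Lambda/m$ and $\hat L(\pi_T)\le\nu+\Lambda/m$. By (3), the quantity $\alpha$ of Theorem 3.1 is at most $C\epsilon$, and (4) follows. $\square$

A union bound now lets the architecture and the grouping depend on the data.

**Theorem 3.6** *There is an absolute constant $C$ such that the following holds for every dimension $n$ and every distribution $P$ with inputs in the ball of radius $R$. With probability at least $1-\delta$, every PDT and every grouping of its nodes satisfy*

$$\operatorname{er}(T)\le\nu+C\left(\sqrt{\nu\,\frac{\Lambda+\log(1/\delta)}m}+\frac{\Lambda+\log(1/\delta)}m\right).$$

*In particular, every PDT with at most $K$ nodes, depth at most $h$ and boundary margin at least $R/\sqrt d$, where $d\ge1$, satisfies*

$$\operatorname{er}(T)\le\frac Cm\left(Kdh+Kd\log\Big(2+\frac md\Big)+Kh\log h+\log\frac1\delta\right).\tag{6}$$

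**Proof:** The claim is trivial if $\Lambda\ge m$, so we may assume that $K\le m$ and that all $d_v\le m$. Shrink the radii so that each $d_v$ becomes $\lceil d_v\rceil$. This does not increase $\nu$, and it at most doubles $\Lambda$.

For a given $K$ there are at most $4^K$ skeletons, $2^{K+1}$ leaf labelings, $K^K$ partitions and $m^K$ choices of radii. Their product is at most $(16m^2)^K$. Apply Lemma 3.5 to each combination with failure probability $\delta(32m^2)^{-K}$. These probabilities sum to at most $\delta$, and $K\log(32m^2)\le4\Lambda$ by (3). This proves the first claim. Taking a single group gives (6). $\square$

Under the hypothesis of [7], singleton groups give $\nu=0$ and $\Lambda\le C\sum_v(1+R^2/\gamma_v^2)\log m$. So the theorem contains (1), with one logarithm fewer. That saving alone is not new, and for one hyperplane with $\nu>0$ the bound of [15] has a sharper square root term. The new content is that the nodes within a group need no margins of their own. In the last example of Section 2, (6) gives an error of $O(\log m/m)$.

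## 4 Results for Deep Trees

The depth appears in (6) but not in (1). We first show that it cannot be removed from a bound that holds for all trees. We then remove it by modifying the tree.

### 4.1 A lower bound

Say that a finite set $Z$ is *$(J,\rho)$-shattered* if, for every $Y\subseteq Z$, some polyhedron defined by at most $J$ non-strict inequalities contains $Y$ and has distance at least $\rho$ from $(Z\setminus Y)\cup\{0\}$.

The polyhedron in part (i) below is essentially that of Hrubeš and Talebanfard [13]. Part (ii) makes the number of points grow with $1/\rho^2$. It applies the local constraints of linear programming decoding [9] to a product code.

**Lemma 4.1** *For all positive integers $L,r,t$ there are sets of vectors of norm $\sqrt3$ as follows.*

*(i) A set of $L^2$ points that is $(2L+3,\ 1/\sqrt2)$-shattered.*

*(ii) A set of $t(6r^2)^r$ points that is $\big(3(12r)^r,\ (3t16^r)^{-1/2}\big)$-shattered.*

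**Proof:** In both parts we use the points

$$z_{ab}=(\mathbf e_a,\mathbf e_b,1)\in\mathbb R^A\times\mathbb R^L\times\mathbb R,\qquad a\in[A],\ b\in[L],$$

where the $\mathbf e_a,\mathbf e_b$ are standard basis vectors. Let $M$ be the $A\times L$ zero-one matrix that indicates $Y$. Write a general point as $(p,q,\xi)$. For a function $g$ on $[A]$, put $p[g]=\sum_ap_ag(a)$.

We will choose some functions on $[A]$, called *views*. The polyhedron is

$$\xi\ge1,\qquad\sum_ap_a=1,\qquad q_b\le\sum_ap_aM_{ab}\quad(b\in[L]),$$

$$\sum_{a:\,\omega(a)=o}p_a\ge0\qquad\text{for each view }\omega\text{ and each of its values }o.$$

It contains $Y$ and has distance at least 1 from the origin. The last constraints ensure that $p[g]\le p[g']$ whenever $g\le g'$ and both are functions of the same view.

Fix $a,b$ with $M_{ab}=0$. Suppose we can show that every point of the polyhedron satisfies

$$\sum_{a'}p_{a'}M_{a'b}\le\lambda\|p-\mathbf e_a\|.\tag{7}$$

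Then $1\le\|q-\mathbf e_b\|+\lambda\|p-\mathbf e_a\|$. By the Cauchy–Schwarz inequality, $z_{ab}$ is at distance at least $(1+\lambda^2)^{-1/2}$ from the polyhedron.

(i) Take $A=L$, with the identity as the only view. Then $p\ge0$, so the left side of (7) is at most $1-p_a$. Thus (7) holds with $\lambda=1$.

(ii) Take $L=r^r$, $N=(6r)^r$ and $A=tN$.

*Encoding.* There is a code $E:\{0,1\}^r\to\{0,1\}^{6r}$ under which the encodings of distinct messages differ in at least a quarter of the positions. Indeed, by Hoeffding's inequality a Hamming ball of relative radius $1/4$ contains at most a fraction $\exp(-6r/8)<2^{-r}$ of all words, so the greedy construction succeeds.

Regard row $a'$ of $M$ as an array $c^0(a')$ indexed by $[r]^r$. For $i=1,\dots,r$, obtain $c^i(a')$ by applying $E$ to every line of $c^{i-1}(a')$ in direction $i$. The final array $c^r(a')$ has $N$ bits.

Choose a mask $s(a')\in\{0,1\}^N$, and put $s'(a')=s(a')\oplus c^r(a')$. Let $V_{a'}\in\{\pm1\}^{2N}$ be the word $(s(a'),s'(a'))$ written in signs. If the mask is uniformly random, then $\mathbb E\langle V_{a'},V\rangle^2\le4N$ for every fixed $V\in\{\pm1\}^{2N}$.

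Choose all the masks so as to minimize the sum of the squared inner products over pairs of distinct rows. Resampling one mask cannot decrease this sum, so every row $a$ satisfies

$$\sum_{a'}\langle V_a,V_{a'}\rangle^2\le4N^2+4NA=4N^2(1+t).\tag{8}$$

*Views.* The views are the contents of each line to which $E$ was applied, and the $N$ pairs $(s_j,s'_j)$. There are at most $r(6r)^{r-1}=N/6$ such lines. The number of inequalities is therefore at most

$$3+L+2^rN/6+4N\le3\cdot2^rN=3(12r)^r.$$

*Distance.* For a bit $\chi$, regarded as a function of the row, let $D(\chi)=p\big[\mathbf 1\{\chi(\cdot)\ne\chi(a)\}\big]$. The left side of (7) equals $D(c^0_b)$.

If a bit of a line differs from its value in row $a$, then so do at least a quarter of the bits of the encoded line. This is an inequality between functions of one view. Hence $D$ of that bit is at most 4 times the average of $D$ over the encoded line. Similarly, the view $(s_j,s_j')$ gives $D(c_j^r)\le D(s_j)+D(s_j')$. Using the first fact in directions $1,\dots,r$ in turn, and then the second, we obtain

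$$D(c_b^0)\le\frac{4^r}N\sum_{j=1}^ND(c_j^r)\le\frac{4^r}N\sum_{j=1}^N\big(D(s_j)+D(s_j')\big).$$

Since $\sum_{a'}p_{a'}=1$, the last sum equals

$$\sum_{a'}p_{a'}\frac{2N-\langle V_a,V_{a'}\rangle}2=\frac12\sum_{a'}(\mathbf e_a-p)_{a'}\langle V_a,V_{a'}\rangle.$$

By (8), this is at most $N\sqrt{1+t}\,\|p-\mathbf e_a\|$. Thus (7) holds with $\lambda=4^r\sqrt{1+t}$, and $1+\lambda^2\le3t16^r$. $\square$

We pass from shattering to error by the standard argument of mislabeling unseen points; see [6, 11].

**Theorem 4.2** *There are absolute constants $c,C$ with the following property. Let $h\ge C$, $h\le K\le2^{h/2}$, $d\ge6$ and $m\ge Khd$. In some dimension there is a distribution $P$ such that, with probability at least $1/2$, some PDT with at most $K$ nodes, depth at most $h$ and boundary margin at least $R/\sqrt d$ has*

$$\operatorname{er}(T)\ge\frac cm\left(Kd\,h^{1-C/\log\log h}+Kh+Kd\log\frac m{Kd}\right).$$

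**Proof:** It suffices to obtain each of the three terms from a separate distribution, and by scaling we may choose $R$. All examples will have label 0.

*The first two terms.* Take $R=\sqrt3$. Let $Z$ be a $(J,\rho)$-shattered set from Lemma 4.1, with $J\le h/2$, $3/\rho^2\le d$ and $|Z|\le h^2d$. Place $k=\lfloor K/h\rfloor$ copies of $Z$ in disjoint blocks of coordinates. Give each of these $k|Z|\le m$ points probability $1/(4m)$, and put the remaining probability at the origin. By Markov's inequality, with probability at least $1/2$, at least half of the points are absent from the sample.

The tree begins with a balanced tree of $k-1$ nodes that sends the $j$th copy to its $j$th exit. Each of these nodes compares a sum of the coordinates $\xi$ with $1/2$. At exit $j$, a chain of nodes tests the inequalities of the polyhedron for the unseen points of copy $j$. It outputs 1 exactly when they all hold.

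This tree has at most $k(J+1)\le K$ nodes and depth at most $\lceil\log_2k\rceil+J\le h$. The restriction of a sample point to a block is either the origin or a seen point of that copy. So the boundary margin is at least $\rho$, whereas

$$\operatorname{er}(T)\ge\frac{k|Z|}{8m}\ge\frac{K|Z|}{16hm}.$$

Part (i) of the lemma, with $L=\lfloor h/5\rfloor$, now gives the second term.

For the first term, let $r$ be the largest integer with $J=3(12r)^r\le h/2$. Then $r=O(\log h/\log\log h)$, and maximality gives $J\ge h/(132r)$. If $d<9\cdot16^r$, the first term is at most 9 times the second once $C$ is large enough. Otherwise use part (ii) with $t=\lfloor d/(9\cdot16^r)\rfloor$. The requirements on $Z$ hold, and

$$|Z|=\frac{tJ^2}{9\cdot24^r}\ge dh^2\exp(-O(r)).$$

*The third term.* Take $R=1$ and $u=m/(Kd)$. Use the uniform distribution on the $n=\lceil4m/\log u\rceil$ standard basis vectors. The expected number of unseen vectors is at least

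$$n\exp(-2m/n)\ge4Kd\sqrt u/\log u\ge4Kd.$$

The events of being unseen are negatively correlated, so the variance of this number is at most its mean. By Chebyshev's inequality, at least $Kd$ vectors are unseen with probability at least $1/2$.

Choose $k=\lfloor K/2\rfloor$ disjoint sets of $t=\lfloor d/4\rfloor$ unseen vectors. Send them to separate exits of a balanced tree by testing sums of coordinates. At each exit, one more node outputs 1 if the sum of the corresponding $t$ coordinates exceeds $1/2$. The size and depth are within the limits, and the boundary margin is at least $1/(2\sqrt t)\ge1/\sqrt d$. The error is at least $kt/n\ge cKd\log u/m$. $\square$

In the range of the theorem, suppose also that $m\ge K^2d$, so that $\log(2+m/d)=O(\log(m/(Kd)))$. At constant confidence, (6) is then optimal up to a factor $h^{O(1/\log\log h)}$. For bounded $d$ the gap is $O(\log h)$, and if $h\log h=O(\log(m/d))$ it is a constant.

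The case $K=h$, $d=6$ is instructive. A constant boundary margin permits an error of order $K^2/m$, whereas constant node margins force an error of $O(K\log m/m)$. So (1) becomes false if each $\gamma_v$ is simply replaced by the boundary margin.

### 4.2 Results of random projection

**Description of algorithm PROJ**

The replacement just mentioned becomes valid after a change of weights. The method is the random projection of Arriaga and Vempala [4]. It applies to whole trees because each $H_e$ is convex, so only one inner product has to be preserved for each example and edge.

**Algorithm for PROJ**

1. Take a PDT $T$ and a grouping, both of which may depend on the sample. Put $k_v=\lceil32d_v\log(16Km)\rceil$.
2. Draw a matrix $\Gamma$ with $n$ columns and independent standard Gaussian entries. Let $\Gamma_k$ consist of its first $k$ rows, divided by $\sqrt k$.
3. Form $T'$ by replacing each $w_v$ with $\Gamma_{k_v}^T\Gamma_{k_v}w_v$. Keep the skeleton, the biases and the labels.
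4. Output $T'$ if it correctly classifies every example that is safe for $T$. Otherwise return to step 2.

The analysis uses two known inequalities. First [4], for $\|u\|,\|x\|\le1$ and $0<\eta\le1/2$,

$$\Pr\{|\langle\Gamma_ku,\Gamma_kx\rangle-\langle u,x\rangle|>\eta\}\le4\exp(-k\eta^2/8).\tag{9}$$

Second [3], suppose that a fixed class induces at most $\mathcal S$ labelings on any $2m$ points. Then, with probability at least $1-\delta$, each member with training error $\hat\nu$ has error at most

$$\hat\nu+2\sqrt{\hat\nu\alpha}+4\alpha,\qquad\alpha=\log(4\mathcal S/\delta)/m.\tag{10}$$

**Theorem 4.3** *PROJ takes at most two rounds in expectation. With probability at least $1-\delta$ over the sample and the matrices, its output satisfies*

$$\operatorname{er}(T')\le\nu+C\big(\sqrt{\nu\epsilon}+\epsilon\big),\qquad\epsilon=\frac1m\Big(\sum_v\frac{R^2}{\rho_v^2}\log^2m+\log\frac1\delta\Big).$$

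**Proof:** Scale so that $R=1$, and condition on the sample, the tree and the grouping. On input $x$, a node $v$ of $T'$ computes $f_v(x_G)$, where the point $x_G=\Gamma_{k_v}^T\Gamma_{k_v}x$ is common to the group $G$ of $v$.

Let $x$ be a sample point, and let $e$ be an edge leaving a node of $G$ with $\operatorname{dist}(x,H_e)\ge\rho_e$. By convexity there is a unit vector $u$ with $\langle u,z-x\rangle\ge\rho_e$ for all $z\in H_e$. By (9) with $\eta=\rho_e/2$, the probability that $x_G\in H_e$ is at most $1/(4Km)$.

There are at most $2Km$ such pairs $(x,e)$. If none of these events occurs, no safe example reaches a wrong leaf. So each round succeeds with probability at least $1/2$. With probability at least $1-\delta/2$, the algorithm stops within $\lceil\log_2(2/\delta)\rceil$ rounds.

Now regard the matrices of all rounds as drawn in advance, with infinitely many rows, independently of the sample. For a round $j\ge1$ and an integer $W\ge1$, consider all PDTs for which there are integers $k_v\geq1$ such that $\sum_v(k_v+1)=W$ and node $v$ tests an affine function of $\Gamma_{k_v}x$. There are at most $C^W$ choices of the skeleton, the labels and the $k_v$. By Sauer's lemma, node $v$ induces at most $(2m+1)^{k_v+1}$ splits of $2m$ points. Hence $\mathcal S\le(Cm)^W$ for this class.

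Apply (10) to each such class with failure probability $\delta2^{-j-W-1}$. These probabilities sum to at most $\delta/2$. The output of PROJ has training error at most $\nu$. We may assume that $K\le m$, since otherwise the claim is trivial, and then the output has $W\le C\sum_vd_v\log m$. Together with the bound on the number of rounds, this gives $\alpha\le C\epsilon$ in (10). $\square$

### 4.3 Summary of results

Table 1 compares the bounds at constant confidence, when the relevant margins all equal $R/\sqrt d$.

| Margin required | Tree | Order of $m\cdot$error | Source |
|---|---|---|---|
| At every node | Any | at most $Kd\log^2m$ | [7] |
| At the boundary only | Any | at most $K(dh+d\log m+h\log h)$ | Theorem 3.6 |
| At the boundary only | Worst case | at least $K\big(dh^{1-o(1)}+h+d\log\frac m{Kd}\big)$ | Theorem 4.2 |
| At the boundary only | After PROJ | at most $Kd\log^2m$ | Theorem 4.3 |

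Table 1: Error bounds for trees with $K$ nodes and depth $h$

## 5 Conclusions

A perceptron decision tree generalizes in every dimension as long as its decision boundary avoids the training points, however closely its individual hyperplanes pass by them. For shallow trees this weaker hypothesis costs almost nothing. For deep trees it costs essentially a factor of the depth, unless the weights are projected first. This suggests maximizing the boundary margin during tree induction, although we have not tested the idea experimentally.

Two gaps remain. We have not closed the factor $h^{o(1)}$ between (6) and Theorem 4.2. Nor do we know whether some post-processing achieves the rate of Theorem 4.3 with a single logarithm.

## References

[1] Alon, N. (1995). Tools from higher algebra. In *Handbook of Combinatorics*, Elsevier and MIT Press.

[2] Anthony, M. (2004). Generalization error bounds for threshold decision lists. *Journal of Machine Learning Research*, 5, 189–217.

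[3] Anthony, M., & Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 207–217.

[4] Arriaga, R. I., & Vempala, S. (2006). An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 63, 161–182.

[5] Attias, I., & Kontorovich, A. (2021). Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.

[6] Auer, P., & Ortner, R. (2007). A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 151–163.

[7] Bennett, K. P., Cristianini, N., Shawe-Taylor, J., & Wu, D. (2000). Enlarging the margins in perceptron decision trees. *Machine Learning*, 41, 295–313.

[8] Chandrasekaran, G., Klivans, A. R., Kontonis, V., Meka, R., & Stavropoulos, K. (2024). Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*. arXiv:2407.00966.

[9] Feldman, J., Wainwright, M. J., & Karger, D. R. (2005). Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51, 954–972.

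[10] Gottlieb, L.-A., Kaufman, E., Kontorovich, A., & Nivasch, G. (2021). Learning convex polyhedra with margin. arXiv:1805.09719.

[11] Grønlund, A., Kamma, L., & Larsen, K. G. (2020). Near-tight margin-based generalization bounds for support vector machines. *ICML*.

[12] Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

[13] Hrubeš, P., & Talebanfard, N. (2021). On the extension complexity of polytopes separating subsets of the Boolean cube. arXiv:2105.11996.

[14] Langford, J., & Shawe-Taylor, J. (2002). PAC-Bayes and margins. *NIPS*.

[15] Larsen, K. G., & Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

[16] McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. *COLT*.

[17] Patel, S., & Vempala, S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

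[18] Robinson, S. M. (1975). An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13, 271–273.

[19] Rothvoß, T. (2013). Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142, 255–268.

[20] Seeger, M. (2002). PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3, 233–269.

[21] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.

[22] Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 527–550.
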